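# On the Sharp Sample Threshold for Sparse Bayesian Learning of a Gaussian Dictionary in Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dictionary learning via sparse Bayesian learning (DL-SBL) fits a dictionary, and one variance per atom and training signal, by type-II maximum likelihood. We determine how many signals this criterion needs when the noise level $\sigma$ does not decrease with the dimension. We consider a Gaussian $m\times N$ dictionary and $K$ Bernoulli–Gaussian coefficient vectors of density $\rho$, with $m/N\to\alpha$, $K/N\to\kappa$ and $0<\rho<\alpha<1$. The cost is minimized over dictionaries whose spectral norm is at most a fixed constant, large enough to admit the true one. For $\kappa>\alpha/(\alpha-\rho)$ and fixed small $\sigma$, we prove that, with probability tending to one, every global minimizer recovers the atoms with mean squared error $O(\log\log(1/\sigma)/\log(1/\sigma))$. The noise may be adversarial. Up to column order, column scaling and a matrix of rank $\varepsilon N$, the spectral error is at most $\sigma(\log(1/\sigma))^{O(1/\varepsilon)}$. For $\kappa<\alpha/(\alpha-\rho)$ and Gaussian noise, the mean squared error of every estimator exceeds a constant independent of $\sigma$, even if the supports are revealed. These guarantees concern the cost function, and do not assert that a particular algorithm minimizes it.**

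***Index Terms*—Dictionary learning, sparse Bayesian learning, sample complexity, noise stability, phase transition.**

## I. Introduction

Dictionary learning seeks a matrix over which a collection of signals has sparse representations. Joseph and Murthy [1] approach it through sparse Bayesian learning (SBL) [2], [3]. Every coefficient receives a Gaussian prior with its own variance, and the marginal likelihood is maximized over the variances and the dictionary. The method, called DL-SBL, requires neither a sparsity level nor a regularization weight.

Most of [1] concerns the convergence of the resulting expectation-maximization (EM) iteration. The underlying statistical question is whether a low cost identifies the dictionary that generated the data. In fixed dimension, [1, Theorem 4] shows that the cost of the true parameters tends to $-\infty$ as the noise vanishes. However, the same is true of any full-rank dictionary that represents just one signal with fewer than $m$ atoms. The uniqueness conditions in [1] are shown to be sufficient only for 1-sparse signals. In noise there is also a risk of overfitting, since the model has $NK$ variances and only $mK$ observations.

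Uniqueness has been studied for other formulations. The noiseless results in [4]–[6] need combinatorially many signals. Stability in noise is proved in [7], with a tolerance that depends on the instance. Complete dictionaries without noise are treated in [8], and local uniqueness with known supports in [9]. In noise, the $\ell_1$-penalized cost has a local minimum near an incoherent dictionary [10]. Sum-of-squares methods recover overcomplete dictionaries from polynomially or quasi-polynomially many sufficiently sparse signals [11].

A parameter count suggests that far fewer signals suffice. The $mK$ observations outnumber the $mN+\rho NK$ unknowns once $K/N>\alpha/(\alpha-\rho)$. Using the non-rigorous replica method, Sakata and Kabashima [12] and Krzakala, Mézard and Zdeborová [13] predicted that this is the threshold for Bayes-optimal learning. Noiseless uniqueness would not imply stability at this threshold, because the tolerated noise could vanish with the dimension. To our knowledge, no estimator has been proved to tolerate a dimension-independent noise level down to the threshold. We prove that DL-SBL does, for a Gaussian dictionary with Bernoulli–Gaussian coefficients. Our contributions are as follows:

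- *Covariance recovery:* Above the threshold, and over dictionaries of bounded spectral norm, the excess DL-SBL cost controls the distance between the fitted and true covariances (Section IV-A).
- *Dictionary recovery:* Under the same conditions, every point whose cost is comparable to that of the truth recovers the atoms and supports, with an error that vanishes with $\sigma$ independently of the dimension (Section IV-B). This covers every $\rho<\alpha$, including signals that use more than $m/2$ atoms.
- *Optimality:* Below the threshold, no estimator has an error that vanishes with $\sigma$. We also show that the guarantee for low-cost points fails without the spectral norm bound (Section V).

Several ideas are borrowed. The union bound over likelihoods follows minimum description length arguments [14]. Combining the area formula with Bézout's theorem is standard in real algebraic geometry [15]. The use of spare measurements to pass from local to global uniqueness has an analogue in rigidity theory [16]. The column rescaling in Lemma 2 is a variant of Forster's [17].

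**Notation:** The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|\cdot\|_0$ counts nonzero entries. The submatrix of $M$ with columns in $S$ is $M_S$. We write *whp* for "with probability tending to one as $N\to\infty$". The positive constants $C,c$, and those in $O(\cdot)$, may change between occurrences. They depend only on $\alpha,\rho,\kappa$ and the bound $R$ below, and **never on $\sigma$ or $N$**. We fix $\sigma$ before letting $N\to\infty$.

## II. SBL Based Dictionary Learning in the Proportional Regime

### A. Signal Model

Let $m/N\to\alpha$ and $K/N\to\kappa\in(0,\infty)$, where $0<\rho<\alpha<1$. We observe the columns $y_k$ of

$$Y=AX+W. \tag{1}$$

The matrix $A\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,1/m)$ entries and columns $a_i$. Independently, each entry of $X\in\mathbb R^{N\times K}$ is standard Gaussian with probability $\rho$ and zero otherwise. The column $x_k$ has support $S_k$. We put $s_k=|S_k|$, $s=\sum_k s_k$ and $\mathcal U_i=\{k:i\in S_k\}$.

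Fix $0<\sigma\le e^{-3}$. We call $W$ *admissible* if $\|W\|^2\le2\sigma^2mK$. It may depend on $A$ and $X$ in any way. Independent $\mathcal N(0,\sigma^2)$ noise is admissible whp. We define

$$L=\log(1/\sigma),\qquad \kappa^*=\frac{\alpha}{\alpha-\rho}. \tag{2}$$

### B. Cost Function

For $R\ge1$, let $\mathbb O_R$ be the set of $B\in\mathbb R^{m\times N}$ with unit norm columns $b_j$ and $\|B\|_{\rm op}\le R$. Let $\Gamma_k$ be diagonal with arbitrary entries $\gamma_{kj}\ge0$. The DL-SBL cost [1] is

$$T(B,\Gamma)=\sum_{k=1}^K\left(\log\det\Sigma_k+y_k^{\mathsf T}\Sigma_k^{-1}y_k\right),\qquad \Sigma_k=\sigma^2I+B\Gamma_kB^{\mathsf T}. \tag{3}$$

The spectral norm bound is our only change to the optimization problem in [1].

Let $T^*$ be the value of (3) at the true covariances $\Sigma_k^*=\sigma^2I+A_{S_k}A_{S_k}^{\mathsf T}$. We measure the quality of a candidate by

$$t=t(B,\Gamma)=\log L+\frac{\max\{T(B,\Gamma)-T^*,0\}}{N^2}. \tag{4}$$

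Note that $t\ge1$. The dictionary error, minimized over permutations $\pi$ and signs $\epsilon_j$, is

$$\operatorname{err}(B)=\min_{\pi,\epsilon}\frac1N\sum_{j=1}^N\|b_j-\epsilon_ja_{\pi(j)}\|^2. \tag{5}$$

For any map $\pi$ on the indices, $A_\pi$ denotes the matrix with columns $a_{\pi(j)}$.

## III. Analysis of the Signal Model

### A. Degrees of Freedom of the Data

Given the supports, let $\theta\in\mathbb R^n$, with $n=mN+s$, list the entries of $\sqrt mA$ and the nonzero entries of $X$. Then $\theta$ is standard Gaussian, and $f(\theta)=AX$ is a quadratic map.

**Proposition 1** (Jacobian). *Suppose $\kappa\ne\kappa^*$. There is $c>0$ such that, for every fixed $\eta>0$, whp the derivative $df(\theta)$ has at least $\min\{n,mK\}-\eta N^2$ singular values larger than $c$.*

*Proof.* See Appendix B. □

This local statement yields a global bound on how much the data can concentrate.

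**Proposition 2** (Small balls). *Let $\mathcal K$ be a deterministic set of signal indices with $|\mathcal K|/N\to\kappa'>\kappa^*$. There is an event $\mathcal G_{\mathcal K}$, determined by $(A,X_{\mathcal K})$ and holding whp, such that for every deterministic $H$ and every $\tau\in[\sigma,1]$,*

$$\mathbb E\left[1_{\mathcal G_{\mathcal K}}e^{-\|AX_{\mathcal K}-H\|^2/2\tau^2}\,\middle|\,S_1,\dots,S_K\right]\le e^{CN^2}\tau^{mN+\|X_{\mathcal K}\|_0}. \tag{6}$$

*Here $C$ also depends on $\kappa'$.*

*Proof.* See Appendix C. □

The factor $\tau^{mN}$ will pay for a union bound over all dictionaries. Above the threshold, a proper subset of the signals already supplies this factor. The remaining signals can then be used to test the candidate.

### B. Geometry of the Signal Subspaces

Let $P_S$ be the orthogonal projection onto the complement of the range of $A_S$, and let $P_k=P_{S_k}$. The first lemma shows that a vector close to as many signal subspaces as an atom must imitate that atom.

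**Lemma 1** (Labels). *There is a constant $\delta>0$ for which the following holds whp. For a unit vector $b$, let $\mathcal T(b)=\{k:\|P_kb\|\le\delta\}$. Whenever $|\mathcal T(b)|\ge(\rho-\delta)K$, there is an index $i$ with $\mathcal T(b)\subseteq\mathcal U_i$ and $|b^{\mathsf T}a_i|\ge1/2$.*

A log-determinant is insensitive to errors of small rank. We therefore use the *soft rank* $\operatorname{sr}(E)=\sum_j\min\{1,\varsigma_j(E)^2\}$, where the $\varsigma_j$ are the singular values.

**Lemma 2** (Soft rank inequality). *Whp, for every $F\in\mathbb R^{m\times N}$ there is a diagonal matrix $D$ such that*

$$\operatorname{sr}(F-AD)\le\frac CK\sum_{k=1}^K\operatorname{sr}(P_kF_{S_k}). \tag{7}$$

*Proof of Lemmas 1 and 2.* See Appendix D. □

## IV. Analysis of the Minima of the Cost Function

Throughout this section, **$\kappa>\kappa^*$**. Each result holds whp, simultaneously for all admissible $W$, all $B\in\mathbb O_R$ and all $\Gamma$.

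### A. Recovery of the Covariances

The variances in (3) are unbounded, so a candidate could hide information in tiny differences between its atoms. We first limit this possibility. Let $r_k(\tau)$ count the singular values of $B\Gamma_k^{1/2}$ larger than $\tau$, and put $r(\tau)=\sum_kr_k(\tau)$.

**Proposition 3** (Hyperparameters). *If $t\le L$, then*

$$r(e^{-w})\ge s-CN^2/w\qquad\text{for }C\log L\le w\le L, \tag{8}$$

$$\sum_{k,j}\log(1+\gamma_{kj})\le CtN^2. \tag{9}$$

*Proof.* See Appendix E. □

**Theorem 1** (Covariance recovery). *Let $\kappa>\kappa^*$ and $B\in\mathbb O_R$. The eigenvalues $\lambda_{k1},\dots,\lambda_{km}$ of $\Sigma_k^{-1}\Sigma_k^*$ satisfy*

$$\sum_{k,j}|\log\lambda_{kj}|\le CtN^2. \tag{10}$$

*Proof.* See Appendix F. □

### B. Recovery of the Dictionary

**Theorem 2** (Dictionary recovery). *Let $\kappa>\kappa^*$ and $B\in\mathbb O_R$. Then:*

*(i) $\operatorname{err}(B)\le Ct/L$.*

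*(ii) After a common permutation of the indices, the sets $\{j:\gamma_{kj}\ge\sqrt\sigma\}$ differ from the supports $S_k$ in at most $CtN^2/L$ positions in total.*

*(iii) For every $0<h\le L/2$, there are a permutation $\pi$ and a diagonal matrix $D$ such that $B-A_\pi D$ has at most $CNt/h$ singular values larger than $\sigma e^h$.*

*Proof.* See Appendix G. □

**Corollary 1** (Global minimizers). *Let $\kappa>\kappa^*$ and $R>1+\alpha^{-1/2}$. Every global minimizer $(\hat B,\hat\Gamma)$ of (3) over $\mathbb O_R\times\mathbb R_+^{NK}$ satisfies*

$$\operatorname{err}(\hat B)\le C\,\frac{\log\log(1/\sigma)}{\log(1/\sigma)}.$$

*Given $\varepsilon>0$, if $\sigma$ is small enough, then for some permutation $\pi$ and diagonal $D$, the matrix $\hat B-A_\pi D$ is the sum of a matrix of rank at most $\varepsilon N$ and one of spectral norm at most $\sigma L^{C/\varepsilon}$.*

*Proof.* Minimizers exist because $\mathbb O_R$ is compact and the cost is continuous and coercive in $\Gamma$. Since $\|A\|_{\rm op}\to1+\alpha^{-1/2}$, normalizing the columns of $A$ gives an element of $\mathbb O_R$ whp. The variances can absorb this normalization, so the value $T^*$ is feasible. Hence $t=\log L$ at a minimizer. Apply Theorem 2, with $h=C\varepsilon^{-1}\log L$ in (iii). □

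The theorem also gives stability for sparsity-constrained least squares.

**Corollary 2** (Sparse factorizations). *Let $\kappa>\kappa^*$ and $B\in\mathbb O_R$. If some $Z$ satisfies $\|Z\|_0\le s$, $\|Z\|\le RN$ and $\|Y-BZ\|\le R\sigma N$, then $\operatorname{err}(B)\le C(\log L)/L$.*

*Proof.* Take $\gamma_{kj}=1$ if $Z_{jk}\ne0$, and zero otherwise. By (12) and (13) in Appendix A, $T(B,\Gamma)\le T^*+CN^2$. □

## V. Optimality of the Guarantees

A dictionary formed from $N$ of the training signals represents the data with about $m(K-N)$ nonzero coefficients. This is fewer than $\rho NK$ precisely when $\kappa<\kappa^*$. The next result shows that no method overcomes the lack of data in this range.

**Theorem 3** (Converse). *Let $\kappa<\kappa^*$, and let $W$ have independent $\mathcal N(0,\sigma^2)$ entries, independent of $(A,X)$. There is $c>0$, independent of $\sigma$, such that every estimator $\hat B$ based on $Y$ and the supports has $\operatorname{err}(\hat B)\ge c$ whp.*

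*Proof.* See Appendix H. □

Theorem 2 applies to all low-cost points. In that generality, its norm bound is necessary, and its rate is optimal up to the factor $\log L$.

**Proposition 4.** *Whp, for every admissible $W$, there are two points with unit norm atoms and cost at most $T^*+CN^2$ such that:*

*(i) The first has $\operatorname{err}(B)\ge1$.*

*(ii) The second has $\|B\|_{\rm op}\le2(1+\alpha^{-1/2})$ and $\operatorname{err}(B)\ge c/L$.*

*Proof.* See Appendix I. □

## VI. Conclusions

For a Gaussian dictionary with Bernoulli–Gaussian coefficients, $\kappa^*=\alpha/(\alpha-\rho)$ is the threshold for recovery that is stable independently of the dimension. Over dictionaries of bounded spectral norm, the DL-SBL cost attains it without knowing the sparsity level.

We have not treated $\kappa=\kappa^*$ or optimized the constants. We have also not shown that exact minimizers have bounded spectral norm when the constraint is omitted, or that their full mean squared error is $O(\sigma^2)$. Whether the EM iteration of [1] reaches a low-cost point from an uninformed start is a separate question.

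## Appendix A: Toolbox

We use four classical results.

- *Bézout's bound.* A system of $n$ real polynomial equations of degree at most two in $n$ unknowns has at most $2^n$ solutions with nonsingular Jacobian.
- *Sign patterns* [18], [19]. Any $M\ge n$ real polynomials of degree at most two in $n$ variables realize at most $(16eM/n)^n$ patterns in $\{-,0,+\}^M$.
- *Matrix Hoeffding inequality* [20]. For independent, identically distributed $d\times d$ matrices $0\preceq M_k\preceq I$, the average of $K$ terms deviates from its mean by at least $u$ in spectral norm with probability at most $2de^{-Ku^2/8}$.
- *Marchenko–Pastur law* [21]. The law whose $\ell$th moment is $\sum_\varpi\lambda^{|\varpi|}$, summed over the noncrossing partitions of $\ell$ points, has mass $\min\{1,\lambda\}$ on $[(1-\sqrt\lambda)^2,(1+\sqrt\lambda)^2]$. Its remaining mass is at zero.

Standard singular value and concentration bounds give, whp, $cI\preceq AA^{\mathsf T}\preceq CI$ and $\|X\|_{\rm op}\le C\sqrt N$. They also give, uniformly in $k$ and $i\ne j$,

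$$\|a_i\|\to1,\quad a_i^{\mathsf T}a_j\to0,\quad \frac{s_k}N\to\rho,\quad\frac{|\mathcal U_i|}K\to\rho,\quad\frac{|\mathcal U_i\cap\mathcal U_j|}K\to\rho^2.$$

Put $\bar\alpha=(\alpha+\rho)/2$. Whp,

$$\|Av\|\ge c\|v\|\qquad\text{whenever }\|v\|_0\le\bar\alpha N. \tag{11}$$

Indeed, the unit vectors in question have a $u$-net of size $2^N(3/u)^{\bar\alpha N}$. Each net point satisfies $\|Av\|\le Cu$ with probability at most $(C'u)^m$. Since $\bar\alpha<\alpha$, the union bound succeeds for a small constant $u$. We use these facts without further comment.

Write $T-mK\log\sigma^2=\sum_k(V_k+Q_k)$, where $V_k=\log\det(\Sigma_k/\sigma^2)\ge0$ and

$$Q_k=y_k^{\mathsf T}\Sigma_k^{-1}y_k=\min\left\{\|v\|^2+\|e\|^2/\sigma^2:\ y_k=B\Gamma_k^{1/2}v+e\right\}. \tag{12}$$

Let $(v_k,e_k)$ attain this minimum. At the truth, (11) and (12) give

$$V_k^*=2s_kL+O(N),\qquad T^*-mK\log\sigma^2=2sL+O(N^2). \tag{13}$$

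Every candidate therefore satisfies

$$\sum_k(V_k+Q_k)\le2sL+CtN^2. \tag{14}$$

In particular, $\sum_kQ_k\le CLN^2$ when $t\le L$.

## Appendix B: Proof of Proposition 1

Let $U=(AA^{\mathsf T})^{-1/2}A$, with columns $u_i$, so that $UU^{\mathsf T}=I$. Whitening the output and the dictionary perturbation changes the singular values of $df$ by bounded factors. It thus suffices to study

$$(\dot A,\dot X)\mapsto\dot AX/\sqrt m+U\dot X,$$

where $\dot X$ is supported on the support of $X$. Let $\Pi_S$ project onto the complement of the range of $U_S$, and put $\beta=1-\rho/\alpha=1/\kappa^*$.

*Step 1: Isotropy.* Let $S$ be an independent Bernoulli($\rho$) set and $\bar\Pi=\mathbb E[\Pi_S\mid A]$. We claim that

$$\|\bar\Pi-\beta I\|=o(\sqrt N)\quad\text{in probability}. \tag{15}$$

For $i\in S$, put $\ell_i=\|\Pi_{S\setminus i}u_i\|^2$. This is the squared length of the projection of the $i$th coordinate vector onto the part of the row space of $A$ that vanishes on $S\setminus i$. When $|S|\le m$, that part is a uniformly distributed subspace of dimension $m-|S|+1$ in dimension $N-|S|+1$. For typical $S$, therefore, $\ell_i$ has a beta law with variance $O(1/N)$ and mean tending to $\bar\ell=(\alpha-\rho)/(1-\rho)$.

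Set $F_S=\sum_{i\in S}\Pi_{S\setminus i}u_iu_i^{\mathsf T}$. The vectors $\ell_i^{-1}\Pi_{S\setminus i}u_i$ form the dual basis of $U_S$. Hence

$$F_S-\bar\ell(I-\Pi_S)=(U_S^\dagger)^{\mathsf T}\operatorname{Diag}(\ell_i-\bar\ell)\,U_S^{\mathsf T}.$$

By (11), this has norm $o(\sqrt N)$ in probability. The left side always has norm $O(\sqrt N)$, so its expected norm is $o(\sqrt N)$.

Since $\Pi_Su_i=0$ for $i\in S$,

$$\bar\Pi=\mathbb E[\Pi_SUU^{\mathsf T}\mid A]=(1-\rho)\sum_i\mathbb E[\Pi_{S\setminus i}\mid A]u_iu_i^{\mathsf T}=\frac{1-\rho}{\rho}\,\mathbb E[F_S\mid A].$$

Thus $\rho\bar\Pi-(\alpha-\rho)(I-\bar\Pi)$ has norm $o(\sqrt N)$ in probability, which is (15).

*Step 2: The spectrum.* Consider the $mN\times mN$ matrix

$$G=\frac1{\rho N}\sum_kx_kx_k^{\mathsf T}\otimes\Pi_{S_k}.$$

Its normalized $\ell$th moment, averaged conditionally on $A$, is

$$\frac1{N(\rho N)^\ell}\sum_{i_1,\dots,i_\ell}\ \sum_{k_1,\dots,k_\ell}\mathbb E\left[\frac1m\operatorname{Tr}\Big(\prod_{p=1}^{\ell}\Pi_{S_{k_p}}\Big)\prod_{p=1}^\ell X_{i_pk_p}X_{i_{p+1}k_p}\,\middle|\,A\right],$$

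with $i_{\ell+1}=i_1$. The normalized trace is bounded by one in absolute value and does not depend on the signs of the entries of $X$. As in the usual Wishart calculation, only closed walks that traverse each edge of a tree twice contribute in the limit.

Such walks correspond to noncrossing partitions of the positions $k_1,\dots,k_\ell$. A partition with $q$ blocks has $(1+o(1))K^qN^{\ell+1-q}$ labelings. Each labeling contributes $\rho^\ell$ times the expected normalized trace, conditioned on $\ell$ specified entries being nonzero. This conditioning changes the projections by bounded rank, so it may be ignored.

A noncrossing partition has a block of consecutive positions. The projections in that block collapse to a single factor, independent of all the others given $A$. By (15), we may replace this factor by $\beta I$, with error $o(1)$. By induction, the expected normalized trace tends to $\beta^q$.

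The conditional mean spectral law of $G$ therefore converges, in probability, to the Marchenko–Pastur law with $\lambda=\kappa/\kappa^*\ne1$. Replacing one signal changes the number of eigenvalues above a given level by at most $m$. By the Efron–Stein inequality, this number has conditional variance at most $Km^2=o(N^4)$. Hence, whp, $G\succeq cI$ on a subspace $\mathcal V$ of dimension $mN\min\{1,\lambda\}-o(N^2)$.

*Step 3: Conclusion.* Let $\dot A\in\mathcal V$ and $\dot Y=\dot AX/\sqrt m+U\dot X$. Projecting column $k$ by $\Pi_{S_k}$ gives $\|\dot Y\|\ge c\|\dot A\|$. By (11), also $c\|\dot X\|\le\|\dot Y\|+C\|\dot A\|$. The derivative is thus bounded below on a subspace of dimension $\dim\mathcal V+s=\min\{n,mK\}-o(N^2)$. □

## Appendix C: Proof of Proposition 2

**Lemma 3.** *Let $\theta\sim\mathcal N(0,I_n)$, and let $g:\mathbb R^n\to\mathbb R^p$ have polynomial coordinates of degree at most two. Then*

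$$\mathbb E\left[\det(I+dg^{\mathsf T}dg)^{1/2}e^{-\|g(\theta)\|^2/2}\right]\le2^{2n+p}. \tag{16}$$

*Proof.* Put $\Phi(\theta)=(\theta,g(\theta))$, and let $\Phi_J$ range over the selections of $n$ of its coordinates. By the Cauchy–Binet formula, the left side is at most

$$\sum_J(2\pi)^{-n/2}\int|\det d\Phi_J|\,e^{-\|\Phi_J(\theta)\|^2/2}\,d\theta.$$

By the area formula, each term is the expected number of nonsingular solutions of $\Phi_J(\theta)=\xi$, where $\xi\sim\mathcal N(0,I_n)$. This is at most $2^n$ by Bézout's bound. There are at most $2^{n+p}$ terms. □

To prove the proposition, let $f$ and $n$ refer to the signals in $\mathcal K$. Define $\mathcal G_{\mathcal K}$ as the event that at least $n-N^2/L$ singular values of $df$ exceed $c$. It holds whp by Proposition 1. Take $g=(f-H)/\tau$. On this event, the determinant factor in (16) is at least $e^{-CN^2}\tau^{-n}$, because $\log(1/\tau)\le L$. This proves (6). □

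## Appendix D: Proofs of Lemmas 1 and 2

We condition on an $A$ satisfying the facts in Appendix A. The set $S$ is an independent Bernoulli($\rho$) support.

### A. Proof of Lemma 1

The constants in this proof do not depend on $\delta$.

For every fixed $p$, the matrix Hoeffding inequality in dimension $m^p$ gives

$$\Big\|K^{-1}\sum_kP_k^{\otimes p}-\mathbb EP_S^{\otimes p}\Big\|_{\rm op}\to0$$

in probability. By polynomial approximation, the empirical average of any fixed continuous function of $\|P_kb\|^2$ approaches its expectation, uniformly over unit vectors $b$. For small $\delta$, the hypothesis $|\mathcal T(b)|\ge(\rho-\delta)K$ therefore implies

$$\Pr(\|P_Sb\|\le2\delta)\ge\rho/2.$$

Put $\zeta=(\bar\alpha-\rho)/4$, and fix $q$ with $(1-\zeta(1-\rho))^q\le\zeta$. Form conditionally independent copies $S^1,\dots,S^q$ of $S$ by resampling each coordinate with probability $\zeta$. By Jensen's inequality, all of them satisfy $\|P_{S^l}b\|\le2\delta$ with probability at least $(\rho/2)^q$. Whp, their pairwise unions have size at most $\bar\alpha N$, and their common intersection has size at most $2\zeta N$. Fix sets with all these properties.

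Choose $v^l$ supported on $S^l$ with $\|b-Av^l\|\le2\delta$. By (11), $\|v^1-v^l\|\le C\delta$. The restriction $v$ of $v^1$ to the common intersection consequently satisfies $\|b-Av\|\le C\delta$ and $c\le\|v\|\le C$. A second use of (11) gives

$$\|v_{S_k^c}\|\le C\delta\qquad(k\in\mathcal T(b)). \tag{17}$$

Using the frequencies of single indices and pairs, we obtain

$$\rho-C\delta\le\frac1K\sum_k\frac{\|v_{S_k}\|^4}{\|v\|^4}\le\rho^2+(\rho-\rho^2)\max_i\frac{v_i^2}{\|v\|^2}+o(1).$$

Some coordinate $i$ thus carries all but a fraction $C\delta$ of the energy of $v$, and $\|b-v_ia_i\|\le C\sqrt\delta$. For small $\delta$, both $|v_i|$ and $|b^{\mathsf T}a_i|$ are at least $1/2$. Then (17) forces $\mathcal T(b)\subseteq\mathcal U_i$. □

### B. Proof of Lemma 2

The singular value decomposition gives

$$\operatorname{sr}(E)=\min_M\{\operatorname{rank}M+\|E-M\|^2\}.$$

Hence a perturbation of rank $q$ changes the soft rank by at most $q$. Multiplication by a contraction does not increase it, and it is subadditive under concatenation of columns. Also, $\|E\|^2\le\max\{1,\|E\|_{\rm op}^2\}\operatorname{sr}(E)$.

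*Step 1: A quadratic inequality.* We claim that, whp,

$$\frac1K\sum_{k\in\mathcal U_i}P_k\succeq c_1P_{\{i\}}\quad\text{for all }i,\qquad\frac1K\sum_kP_k\succeq c_1I, \tag{18}$$

for a constant $0<c_1\le1$. If $|J|+1\le\bar\alpha N$ and $j\notin J$, then $\|P_Ja_j\|\ge c$ by (11), and

$$\|P_{J\cup j}b\|^2=\|P_Jb\|^2-\frac{(a_j^{\mathsf T}P_Jb)^2}{\|P_Ja_j\|^2}.$$

The average over $j\notin J$ is at least $(1-C/N)\|P_Jb\|^2$. Starting with $J=\{i\}$ and iterating gives $\mathbb E[1_{i\in S}P_S]\succeq cP_{\{i\}}$.

Both this matrix and its empirical version annihilate $a_i$. The matrix Hoeffding inequality and a union bound thus prove the first claim. The second follows by adding the cases $i=1,2$ and decreasing $c_1$.

*Step 2: Rescaling.* Given $F$, put $\bar r=K^{-1}\sum_k\operatorname{sr}(P_kF_{S_k})$. Let $\vartheta>0$ be a small constant, chosen below. Over diagonal matrices $D$ and $\Lambda=\operatorname{Diag}(\lambda_i)$ with $0<\lambda_i\le1$, minimize

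$$\log\det(I+EE^{\mathsf T})-\vartheta\sum_i\log\lambda_i^2,\qquad E=(F-AD)\Lambda.$$

The sublevel sets are compact, so the minimum is attained. At a minimizer, put $\Omega=(I+EE^{\mathsf T})^{-1}$ and $\ell_i=E_i^{\mathsf T}\Omega E_i$, where $E_i$ is column $i$. The optimality conditions are

$$a_i^{\mathsf T}\Omega E_i=0,\qquad\ell_i\le\vartheta,\qquad\ell_i=\vartheta\ \text{ if }\lambda_i<1. \tag{19}$$

Let $\mu=\sum_i\ell_i=\sum_j\varsigma_j(E)^2/(1+\varsigma_j(E)^2)$. At most $\mu/\vartheta$ columns have been rescaled, so

$$\operatorname{sr}(F-AD)\le(2+1/\vartheta)\mu.$$

Since $P_kA_{S_k}=0$, the average of $\operatorname{sr}(P_kE_{S_k})$ is at most $\bar r$. It remains to prove $\mu\le C\bar r$.

*Step 3: Large singular values.* Put $C_1=8/(\rho c_1)$. Let $\Pi$ project onto the left singular vectors of $E$ with $\varsigma_j^2>C_1$, and let $\mu_0$ be its rank. Define $\hat E=\Omega^{1/2}E$ and

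$$\Xi_k=\sum_i(1_{i\in S_k}-\rho)\hat E_i\hat E_i^{\mathsf T}.$$

The pair frequencies and (19) give

$$\frac1K\sum_k\|\Xi_k\|^2\le\sum_i\ell_i^2+o(1)\|\hat E^{\mathsf T}\hat E\|^2\le2\vartheta\mu.$$

Moreover, $\Omega^{1/2}(I+E_{S_k}E_{S_k}^{\mathsf T})\Omega^{1/2}\succeq\rho I+\Xi_k$. On a subspace of codimension at most $4\|\Xi_k\|^2/\rho^2$, therefore,

$$\|w\|^2+\|E_{S_k}^{\mathsf T}w\|^2\ge\frac\rho2w^{\mathsf T}\Omega^{-1}w\ge\frac4{c_1}\|\Pi w\|^2.$$

The matrix $P_k\Pi P_k$ is a contraction of rank at most $\mu_0$, and its average trace is at least $c_1\mu_0$ by (18). On average, it has at least $c_1\mu_0/2$ eigenvalues of size at least $c_1/2$. Intersect their eigenspace with the preceding subspace. On the intersection, $w=P_kw$ and $\|E_{S_k}^{\mathsf T}w\|\ge\|w\|$. Hence

$$\bar r\ge c_1\mu_0/2-8\vartheta\mu/\rho^2. \tag{20}$$

*Step 4: Small singular values.* We may assume $\mu>0$. Let $E'=(I-\Pi)E$, so that $\|E'\|_{\rm op}^2\le C_1$. By (18), (19) and the Cauchy–Schwarz inequality,

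$$C_1(\bar r+\mu_0)\ge\frac1K\sum_k\|P_kE'_{S_k}\|^2\ge c_1\sum_i\|P_{\{i\}}E_i'\|^2\ge c_1\frac{\langle E',\Omega E\rangle^2}{\|\Omega E\|^2}.$$

We have $\langle E',\Omega E\rangle\ge\mu-\mu_0$ and $\|\Omega E\|^2\le\mu$. The last expression is therefore at least $c_1(\mu-2\mu_0)$. Together with (20), this gives $\mu\le C\bar r+C\vartheta\mu$, with $C$ independent of $\vartheta$. Choosing $\vartheta$ small completes the proof. □

## Appendix E: Proof of Proposition 3

*Step 1: No substantially sparser factorization.* We claim that whp, for all integers $1\le u\le L$ and all real matrices $B\in\mathbb R^{m\times N}$ and $Z$,

$$\|AX-BZ\|\le Ne^{-u}\quad\Longrightarrow\quad\|Z\|_0\ge s-CN^2/u. \tag{21}$$

Condition on the true supports. Fix the support of $Z$, of size $\nu$, and the integer parts of the entries of $BZ$. Since $\|BZ\|\le CN$, there are at most $e^{CN^2}$ choices.

Subdivide each of the $mK$ unit intervals into $\lceil e^u\rceil$ equal pieces. The resulting cell containing $BZ$ is determined by the signs of $O(N^2e^u)$ quadratics in $mN+\nu$ variables. By the sign pattern bound, at most $e^{u(mN+\nu)+CN^2}$ cells occur.

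By (6), on the good event for all $K$ signals, $AX$ lies within $CNe^{-u}$ of the center of a given cell with probability at most $e^{CN^2-u(mN+s)}$. Summing over $\nu<s-C'N^2/u$, with $C'$ large, proves (21).

*Step 2: From singular values to sparsity.* Fix $\tau>0$ and $0<\eta<1$, and let $\circ$ denote entrywise multiplication. Consider the polytope of $p\in[0,1/\eta]^N$ such that $\sum_jp_j=N$ and $p\circ v_k-v_k$ is orthogonal to the top $r_k(\tau)$ right singular vectors of $B\Gamma_k^{1/2}$. It contains the all-ones vector.

A vertex has at most $r_k(\tau)+1$ coordinates strictly between the bounds, and at most $\eta N$ at the upper bound. For this vertex, $z_k=\Gamma_k^{1/2}(p\circ v_k)$ satisfies

$$\|z_k\|_0\le r_k(\tau)+1+\eta N,\qquad\|y_k-Bz_k\|\le\|e_k\|+(\tau/\eta)\|v_k\|.$$

Take $\eta=e^{-u}$ and $\tau=e^{-4u}$, where $u$ is an integer with $C\log L\le u\le L/4$. Since $\sum_kQ_k\le CLN^2$,

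$$\|AX-BZ\|\le CN\sqrt L\,(\sigma+e^{-3u})\le Ne^{-u}.$$

Thus (21) gives $r(e^{-4u})\ge s-CN^2/u$. Taking $u=\lfloor w/4\rfloor$ proves (8).

*Step 3: Large variances.* For every $\varsigma\ge0$,

$$\log(1+\varsigma^2/\sigma^2)-\log(1+\varsigma^2)\ge2\int_0^L1_{\varsigma>e^{-w}}\,dw-\log2.$$

By (8), $\int_0^Lr(e^{-w})\,dw\ge sL-CN^2\log L$. Summing over all singular values and using (14), we get

$$\sum_k\log\det(I+B\Gamma_kB^{\mathsf T})\le CtN^2.$$

For a unit eigenvector $\phi$ of $B\Gamma_kB^{\mathsf T}$, the weights $(\phi^{\mathsf T}b_j)^2/R^2$ sum to at most one. Apply concavity of the logarithm with these weights, and sum over an orthonormal eigenbasis. This gives

$$\log\det(I+B\Gamma_kB^{\mathsf T})\ge R^{-2}\sum_j\log(1+R^2\gamma_{kj}),$$

and (9) follows. □

## Appendix F: Proof of Theorem 1

Define

$$\Delta_k=\log\det(I+A_{S_k}^{\mathsf T}\Sigma_k^{-1}A_{S_k}),\qquad\Delta_k'=\log\det\big(I+(\Sigma_k^*)^{-1}B\Gamma_kB^{\mathsf T}\big).$$

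We prove

$$\sum_k(\Delta_k+\Delta_k')\le CtN^2. \tag{22}$$

This implies (10). Indeed, $|\log\lambda|\le\log(1+\lambda)+\log(1+1/\lambda)$, so $\sum_j|\log\lambda_{kj}|\le\Delta_k+\Delta_k'+2m\log2$.

Factoring $\det(\sigma^2I+B\Gamma_kB^{\mathsf T}+A_{S_k}A_{S_k}^{\mathsf T})$ in two ways gives $\Delta_k'=\Delta_k+V_k-V_k^*$. By (13) and (14), it suffices to bound $\sum_k\Delta_k$. This sum is always at most $CLN^2$, so we may assume $t\le L$.

*Step 1: A finite family of models.* Let $z_k=\Gamma_k^{1/2}v_k$. Round the entries of $Z$ toward zero to obtain an integer matrix $Z^\circ$, and put $Z'=Z-Z^\circ$. By (9) and Jensen's inequality,

$$\sum_{j,k}\log\big(1+(Z^\circ_{jk})^2\big)\le\sum_{j,k}\log(1+\gamma_{kj})+NK\log\Big(1+\frac{\sum_kQ_k}{NK}\Big)\le CtN^2.$$

Since $\sum_{z\in\mathbb Z}(1+z^2)^{-1}<4$, at most $e^{CtN^2}$ integer matrices satisfy this bound.

The entries of $Z'$ are bounded by one in absolute value. The identity $Bz_k^\circ=y_k-e_k-Bz_k'$ therefore gives $\|BZ^\circ\|\le CN$. For each fixed $Z^\circ$, the matrix $B$ thus lies in a ball of radius $C$ for the norm

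$$B\mapsto\|B\|_{\rm op}+\|BZ^\circ\|/N.$$

This ball has a $\sigma$-net of size $(C/\sigma)^{mN}$. Let $\tilde B$ be a net point within distance $\sigma$ of $B$.

Let $\tilde\gamma_{kj}$ be the smallest number $2^l\sigma^2$, with integer $l\ge0$, that is at least $\min\{\gamma_{kj},1\}$. It has at most $CL$ possible values. Define

$$\tilde y_k=\tilde Bz_k^\circ,\qquad\tilde\Sigma_k=L\big(\sigma^2I+\tilde B\tilde\Gamma_k\tilde B^{\mathsf T}\big).$$

For each of the finitely many values of $\lceil t\rceil$, the models $(\tilde y_k,\tilde\Sigma_k)_{k\le K}$ belong to a deterministic family of size at most $e^{CtN^2}\sigma^{-mN}$.

Define $\tilde V_k$ and $\tilde\Delta_k$ using $\tilde\Sigma_k$ in place of $\Sigma_k$, and put

$$\tilde Q_k=(Ax_k-\tilde y_k)^{\mathsf T}\tilde\Sigma_k^{-1}(Ax_k-\tilde y_k).$$

We have $\tilde\gamma_{kj}\le\min\{2,\sigma^2+2\gamma_{kj}\}$ and $\|B-\tilde B\|_{\rm op}\le\sigma$. Hence $\tilde\Sigma_k\preceq CL\Sigma_k$, and

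$$\tilde V_k\le V_k+CN\log L,\qquad\tilde\Delta_k\ge\Delta_k-CN\log L. \tag{23}$$

Next, with $w_k$ denoting column $k$ of $W$,

$$Ax_k-\tilde y_k=\tilde Bz_k'+\big[(B-\tilde B)(z_k^\circ+z_k')+e_k-w_k\big].$$

The bracketed vectors have total squared norm at most $C\sigma^2LN^2$. Also, $(Z'_{jk})^2/\tilde\gamma_{kj}\le1+v_{kj}^2$. The variational formula (12), applied to $\tilde\Sigma_k/L$, yields

$$\sum_k\tilde Q_k\le CN^2. \tag{24}$$

*Step 2: One model.* Fix an integer $q$ with $(1-1/q)\kappa>\kappa^*$. Partition the signals into $q$ groups of nearly equal size. Let $\mathcal H$ be a group and $\mathcal K$ its complement. Condition on the supports, and fix a model from the family.

For $k\in\mathcal H$, Gaussian integration over the nonzero entries of $x_k$ gives

$$\mathbb E[e^{-\tilde Q_k/2}\mid A]\le e^{-\tilde\Delta_k/2}.$$

For $k\in\mathcal K$, Gaussian convolution gives

$$e^{-(\tilde Q_k+\tilde V_k)/2}=\mathbb E_{\xi_k}e^{-\|Ax_k-\tilde y_k-\xi_k\|^2/2\sigma^2},\qquad\xi_k\sim\mathcal N(0,\tilde\Sigma_k-\sigma^2I).$$

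Integrate first over $X_{\mathcal H}$, on which $\mathcal G_{\mathcal K}$ does not depend. Then apply (6) conditionally on the independent vectors $\xi_k$. We obtain

$$\mathbb E\left[1_{\mathcal G_{\mathcal K}}\exp\frac12\Big(\sum_{k\in\mathcal H}\tilde\Delta_k-\sum_{k\in\mathcal K}\tilde V_k-\sum_{k\le K}\tilde Q_k\Big)\right]\le e^{CN^2}\sigma^{mN+\|X_{\mathcal K}\|_0}.$$

*Step 3: All models.* Apply Markov's inequality and a union bound. The factor $\sigma^{mN}$ cancels the factor $\sigma^{-mN}$ in the size of the family. Whp, every model and every group satisfy

$$\sum_{k\in\mathcal H}\tilde\Delta_k\le\sum_{k\le K}\tilde Q_k+\sum_{k\in\mathcal K}(\tilde V_k-2s_kL)+CtN^2.$$

Sum over the $q$ groups, and use (23) and (24). Each signal belongs to exactly $q-1$ complements, so

$$\sum_k\Delta_k\le(q-1)\Big(\sum_kV_k-2sL\Big)+CtN^2.$$

By (14), the right side is at most $CtN^2$. □

## Appendix G: Proof of Theorem 2

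Fix $0<h\le L/2$, and put $\varepsilon=t/h$. Parts (i) and (ii) will follow by taking $h=L/2$. The claims are trivial unless $\varepsilon$ is below a small constant, which we assume. In particular, $t\le L$, and $h$ exceeds a large multiple of $\log L$. Since $\varepsilon\ge1/L$, terms that are $o(1)$ can be absorbed into $\varepsilon$.

Define

$$\tau=\sigma e^h\le1,\qquad\tau_0=(1+R)e^{-h/2},\qquad S_k'=\{j:\gamma_{kj}\ge e^{-h}\}.$$

The columns of $B\Gamma_k^{1/2}$ outside $S_k'$ form a matrix of spectral norm at most $Re^{-h/2}$. By (8),

$$\sum_k|S_k'|\ge r(\tau_0)\ge s-C\varepsilon N^2. \tag{25}$$

We have $(\Sigma_k^*)^{-1}\succeq P_k/\sigma^2$ and $B_{S_k'}B_{S_k'}^{\mathsf T}/\tau^2\preceq e^{-h}B\Gamma_kB^{\mathsf T}/\sigma^2$. Also, $\min\{1,e^{-h}x\}\le h^{-1}\log(1+x)$ for $x\ge0$. Thus (22) implies

$$\sum_k\operatorname{sr}(P_kB_{S_k'}/\tau)\le\frac1h\sum_k\Delta_k'\le C\varepsilon N^2. \tag{26}$$

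In particular, $\sum_k\|P_kB_{S_k'}\|^2\le C\varepsilon N^2$, because $\|B\|_{\rm op}\le R$.

*Step 1: Labeling the atoms.* Put $\mathcal U_j'=\{k:j\in S_k'\}$. The last bound and (25) give

$$\sum_j|\mathcal U_j'\setminus\mathcal T(b_j)|\le C\varepsilon N^2,\qquad\sum_j|\mathcal U_j'\cap\mathcal T(b_j)|\ge\rho NK-C\varepsilon N^2.$$

Call $j$ *labeled* if $|\mathcal T(b_j)|\ge(\rho-\delta)K$, and let $\pi(j)$ be the index supplied by Lemma 1. A labeled index contributes at most $|\mathcal U_{\pi(j)}|=(\rho+o(1))K$ to the second sum. Any other index contributes at most $(\rho-\delta)K$.

There are consequently at most $C\varepsilon N$ unlabeled indices. Extend $\pi$ to them arbitrarily. The same two bounds now give

$$\sum_j|\mathcal U_j'\mathbin\triangle\mathcal U_{\pi(j)}|\le C\varepsilon N^2. \tag{27}$$

Each label is shared by at most $5R^2$ labeled indices, since $\sum_j(b_j^{\mathsf T}a_i)^2\le R^2\|a_i\|^2$.

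*Step 2: Accuracy.* Split the labeled indices into at most $5R^2$ classes on which $\pi$ is injective. For one class, let $F$ have column $b_j/\tau$ in position $\pi(j)$, and zero columns elsewhere. By (26) and (27), the right side of (7) is at most $C\varepsilon N$.

Apply Lemma 2 to every class, and concatenate the results with the unlabeled columns. This gives a diagonal $D$ such that

$$B=A_\pi D+\tau E,\qquad\operatorname{sr}(E)\le C\varepsilon N. \tag{28}$$

*Step 3: Few atoms are missed.* Let $\mathcal M$ be the complement of the image of $\pi$. Divide the columns of $B\Gamma_k^{1/2}$ into three sets.

- Those with $\gamma_{kj}>e^h$ number at most $C\varepsilon N^2$ over all $k$, by (9).
- Those with $\gamma_{kj}<e^{-h}$ have joint spectral norm at most $Re^{-h/2}$.
- By (28), the rest form the sum of a matrix of rank at most $|\pi(S_k')|+C\varepsilon N$ and a matrix of spectral norm at most $\tau e^{h/2}\le e^{-h/2}$.

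Using (27), we conclude that

$$r(\tau_0)\le\sum_k|\pi(S_k')|+C\varepsilon N^2\le s-\sum_{i\in\mathcal M}|\mathcal U_i|+C\varepsilon N^2.$$

Comparison with (25) gives $|\mathcal M|\le C\varepsilon N$. Changing $\pi$ at $|\mathcal M|$ indices makes it a permutation and preserves (27) and (28). These prove (ii) and (iii), respectively.

*Step 4: Mean squared error.* By (28), $B-A_\pi D=M+F'$, where $\operatorname{rank}M\le C\varepsilon N$ and $\|F'\|^2\le C\varepsilon N$. Let $\Pi$ project onto the range of $M$, and put

$$\omega_j=\|\Pi b_j\|+\|\Pi a_{\pi(j)}\|+\|F_j'\|+\big|\|a_{\pi(j)}\|-1\big|.$$

The spectral norm bounds on $A$ and $B$ give $\sum_j\omega_j^2\le C\varepsilon N$.

We have $(I-\Pi)(b_j-D_{jj}a_{\pi(j)})=(I-\Pi)F_j'$. If $\omega_j\le1/4$, this implies $|D_{jj}|\le2$, and then $\|b_j-D_{jj}a_{\pi(j)}\|\le2\omega_j$. Comparing norms shows that $|D_{jj}|=1+O(\omega_j)$. Hence $b_j$ is within $C\omega_j$ of $\pm a_{\pi(j)}$. The same conclusion is trivial when $\omega_j>1/4$. Summing the squares proves (i). □

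## Appendix H: Proof of Theorem 3

Let $\delta_0\le e^{-3}$ be a small constant, chosen below. Our bound will be uniform over estimators, so it also covers randomized ones. Since an estimator can add Gaussian noise to its input, it suffices to consider $\sigma\le\delta_0$.

Condition on the supports. Because $\kappa<\kappa^*$, whp $n-mK\ge cN^2$. For fixed matrices $H$ and $\hat A$, put

$$g(\theta)=\Big(\frac{AX-H}{\sigma},\ \frac{\sqrt m(A-\hat A)}{\delta_0}\Big).$$

Its derivative does not depend on $H$ or $\hat A$.

By (11) and the bound on $\|X\|_{\rm op}$, all $n$ singular values of $dg$ are at least $c/\delta_0$. By Proposition 1, at least $mK-N^2/L$ of them are at least $c/\sigma$. Both statements hold on an event $\mathcal G$ of probability tending to one. Lemma 3 gives

$$\mathbb E\big[1_{\mathcal G}e^{-\|g(\theta)\|^2/2}\big]\le e^{CN^2}\sigma^{mK}\delta_0^{\,n-mK},$$

with $C$ independent of $\sigma$ and $\delta_0$.

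Let $\hat A(Y)$ be any estimator. Integrating against the Gaussian noise density, we obtain

$$\begin{aligned}
&\Pr\big(\mathcal G,\ \|Y\|\le CN,\ \|A-\hat A(Y)\|^2\le\delta_0^2N\big)\\
&\quad\le\frac{e^{mN/2}}{(2\pi\sigma^2)^{mK/2}}\int_{\|H\|\le CN}\mathbb E\Big[1_{\mathcal G}e^{-\|AX-H\|^2/2\sigma^2-m\|A-\hat A(H)\|^2/2\delta_0^2}\Big]dH\\
&\quad\le e^{CN^2}\delta_0^{\,cN^2}.
\end{aligned}$$

The last step uses that a ball of radius $CN$ in dimension $mK$ has volume at most $e^{CN^2}$.

Choose $\delta_0$ so that the final bound is at most $e^{-N^2}$. Take a union bound over the $2^NN!$ signed rearrangements of $\hat B$. Since $\|Y\|\le CN$ whp, it follows that $\operatorname{err}(\hat B)>\delta_0^2$ whp. □

## Appendix I: Proof of Proposition 4

For (i), fix a unit vector $u$ and take

$$b_j=\frac{a_j+Nu}{\|a_j+Nu\|},\qquad\gamma_{kj}=\|a_j+Nu\|^2\,1_{j\in S_k}.$$

The nonzero columns of $B\Gamma_k^{1/2}$ form a rank-one perturbation of $A_{S_k}$. Interlacing gives $V_k\le V_k^*+O(\log(N/\sigma))$.

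Let $\bar x_k$ be the mean of the nonzero entries of $x_k$. In (12), take $v=x_k-\bar x_k1_{S_k}$. Its entries sum to zero, so the perturbation has no effect on it. The residual is $w_k+\bar x_kA1_{S_k}$. Since $\sum_ks_k\bar x_k^2=O(N)$ whp, we get $\sum_kQ_k=O(N^2)$ for large $N$. The cost bound follows from (13). All the $b_j$ approach $u$, while $\|A^{\mathsf T}u\|=O(1)$. Hence $\operatorname{err}(B)\to2$.

For (ii), put $q=\lfloor N/L\rfloor$. Replace $a_j$ by $a_j+a_{j+q}$ for $j\le q$, and normalize all columns. Up to a factor $1+o(1)$, this multiplies the spectral norm by at most $(1+1/\sqrt2)^{1/2}<2$.

We have $AX=BZ$ with $\|Z\|_0\le s+qK$ and $\|Z\|\le CN$. Choose unit variances on the support of $Z$, and zero variances elsewhere. By (12) and (13), the cost is at most $T^*+2qKL+CN^2\le T^*+C'N^2$. Each altered column has absolute inner product at most $1/\sqrt2+o(1)$ with every true atom. Thus $\operatorname{err}(B)\ge c/L$. □
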